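# ASYNCHRONOUS BLOCK DESCENT NEAR BLOCK-MIXING SADDLES: A 1/log k STEPSIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when the asynchronous algorithm AsyFLEXA can converge to a saddle point. In its probabilistic model, both the delays and the block selection probabilities may depend on the past. We consider bounded delays and nonsummable stepsizes $\gamma^k\downarrow0$ with a small initial value. The saddles are nondegenerate and satisfy a local smoothness condition and a block-mixing condition on eigenvectors. Suppose that the selection probabilities are bounded away from zero and stay within a slowly varying bias $\varepsilon_k\ge\sqrt{\gamma^k}$ of a fixed vector. If $\sum_k\gamma^k\exp(-c\,\varepsilon_k^2/\gamma^k)$ diverges for a large enough $c$, the saddle is almost surely avoided from every nonstationary starting point, without injected noise. If it converges for a small enough $c$, some admissible schedule converges to the saddle with positive probability from an open set. For constant bias, $\limsup_k\gamma^k\log k=\infty$ therefore excludes all such saddles, and no finite value of this limit does. With square-summable stepsizes, each of them is a trap under an arbitrarily small constant bias.

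*Index Terms*— Asynchronous algorithms; history-dependent sampling; nonconvex optimization; saddle points.

## 1. INTRODUCTION

We study asynchronous block methods for

$$\min_{x\in\mathcal X}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\qquad \mathcal X\triangleq\mathcal X_1\times\cdots\times\mathcal X_N\subseteq\mathbb R^n,\tag{1}$$

with $f$ smooth and possibly nonconvex, and $g_i$, $\mathcal X_i$ convex.

Cannelli, Facchinei, Kungurtsev and Scutari [1, 2] pointed out that the user of a parallel machine controls neither the delays nor the distribution of the next block to be written. Their model lets both depend on the whole history, and requires only a lower bound on the probability of each block. They proved that AsyFLEXA, an asynchronous version of the method in [3], has stationary limit points. The almost sure convergence theorem of [1] uses square-summable stepsizes. Other analyses of dependent schedules also give first-order or convex guarantees [4–7]. On a nonconvex problem, this leaves open whether the limit is a minimizer.

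Saddle avoidance is known for deterministic methods from almost every starting point [8–10], including with vanishing stepsizes [9]. It is known for independently sampled coordinates without delays [11, 12], and for methods that randomly perturb their steps [13, 14]. In stochastic approximation it follows from noise that persists at the saddle [15, 16]. These results do not cover the model of [1], where the noise vanishes at the saddle and the schedule can react to the trajectory.

Our main result is a series test for this model (Theorem 1). It concerns the nondegenerate *block-mixing saddles* of Sec. 2.1, which may lie on a constraint or on a kink of the regularizer. For bounded delays and nonsummable stepsizes $\gamma^k\downarrow0$ with $\gamma^0$ small, it shows that:

i) with square-summable stepsizes, an arbitrarily small constant bias in the selection probabilities can make any such saddle attract an open set of starting points with positive probability;

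ii) if $\limsup_k\gamma^k\log k=\infty$, no schedule of the model can do this, and no finite value of the limit suffices for all problems;

iii) for power-law stepsizes, the critical bias tends to zero, and we find its order;

iv) for the usual stepsize rules, delays alone cannot create such a trap, however they depend on the block and on the past.

We deduce convergence to local minimizers for generic box-constrained problems with scalar blocks, piecewise linear regularizers and proximal-linear updates (Corollary 5).

Several ingredients are classical. Measuring the distance from the stable manifold goes back to Pemantle [15]. Series of the form $\sum_k e^{-c/\gamma^k}$ appear in the ODE method [17] and in Hajek's criterion for simulated annealing [18]. Control of a random walk through a small bias was studied in [19], and a scheduler that stalls a convex iteration was built in [6]. The new step is a steering lemma that serves both directions of the theorem. A scheduler can use it to stay close to the stable manifold. By a change of measure, it also bounds from below the probability that chance alone pushes the iterate out of the scheduler's reach.

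## 2. MODEL AND ALGORITHM

**Assumption A (On the problem).** We have $N\ge2$, and:

- **(A1)** each $\mathcal X_i$ is closed and convex, with nonempty interior;
- **(A2)** $f$ is $C^1$ around $\mathcal X$, and $\nabla f$ is $L$-Lipschitz on $\mathcal X$;
- **(A3)** each $g_i$ is convex and continuous on $\mathcal X_i$.

A core that has read $y\in\mathcal X$ and works on block $i$ computes

$$\hat x_i(y)\triangleq\operatorname*{argmin}_{z\in\mathcal X_i}\ \tilde f_i(z;y)+g_i(z).$$

**Assumption B (On the surrogates).** With gradients taken in the first argument:

- **(B1)** $\tilde f_i(\cdot\,;y)$ is $C^1$ and $m$-strongly convex;
- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_i f(y)$;
- **(B3)** $\nabla\tilde f_i(z;\cdot)$ is $M$-Lipschitz.

An example is the *proximal-linear* surrogate $\nabla_i f(y)^T(z-y_i)+\frac\beta2\|z-y_i\|^2$. The stationary points of (1) are the zeros of $R(x)\triangleq\hat x(x)-x$, and each $\hat x_i$ is $(M/m)$-Lipschitz [3]. Hence $\Lambda\triangleq1+\sqrt N M/m$ is a Lipschitz constant for both $\hat x$ and $R$.

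**Asynchronous updates.** Let $E_i$ be the projection onto block $i$. At iteration $k$, a pair $(i^k,d^k)$ is realized and AsyFLEXA sets

$$x^{k+1}=x^k+\gamma^kE_{i^k}\big(\hat x(\tilde x^k)-x^k\big),\qquad \tilde x^k_j\triangleq x_j^{k-d_j^k}.\tag{2}$$

For $k<0$ we put $x^k=x^0$ and $\gamma^k=\gamma^0$. Let $\mathcal F_k$ be generated by the pairs realized before iteration $k$, and let $p_i^k\triangleq\mathbb P(i^k=i\mid\mathcal F_k)$. Fix a probability vector $\pi$, a number $0<p_{\min}<\min_i\pi_i$, and numbers $\varepsilon_k\in(0,1]$.

**Assumption C (On the schedule).** For all $k,i,j$:

- **(C1)** $0\le d^k_j\le\tau$;
- **(C2)** $p_i^k\ge p_{\min}$;
- **(C3)** $\|p^k-\pi\|_\infty\le\varepsilon_k$.

The delays may depend arbitrarily on $i^k$ and on the past. When $\varepsilon_k\equiv1$, condition C3 is void and we obtain the model of [1], without its additional condition on the probabilities of the realized pairs. The traps built below satisfy that condition too when the delays are zero.

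### 2.1. Saddles, examples and special cases

Call a stationary point $x^*$ *regular* if there is a subspace $\mathcal T=\mathcal T_1\times\cdots\times\mathcal T_N$ such that, near $x^*$:

- the set $x^*+\mathcal T$ lies in $\mathcal X$ and contains the values of $\hat x$;
- $f$ is $C^3$, each $g_i$ is $C^3$ on $x_i^*+\mathcal T_i$, and each $\nabla\tilde f_i$ extends to a $C^2$ function of both arguments.

Let $H$ be the Hessian of $F$ along $\mathcal T$ at $x^*$. Let $W\succ0$ be the block-diagonal matrix of the Hessians of $\tilde f_i(\cdot\,;x^*)+g_i$ along $\mathcal T_i$. By the implicit function theorem, $R$ extends to a $C^2$ map around $x^*$. Define

$$\Pi\triangleq\sum_i\pi_iE_i,\qquad A\triangleq-\Pi\,R'(x^*).$$

Differentiating B2 and the optimality condition for $\hat x$ along $\mathcal T$ shows that $A=\Pi W^{-1}H$ on $\mathcal T$. On $\mathbb R^n/\mathcal T$, the map $A$ acts as $\Pi$. So $A$ has real spectrum and is invertible exactly when $H$ is. The eigenvectors with negative eigenvalues span a subspace of $\mathcal T$ on which $H$ is negative definite.

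**Definition.** A regular point is a *block-mixing saddle* if $A$ is invertible, has eigenvalues of both signs, and satisfies the following condition:

> For every right eigenvector $u$ with a positive eigenvalue and every left eigenvector $v$ with a negative eigenvalue, $v_i^Tu_i\ne0$ for some block $i$.

Some condition of this kind is needed for a statement about every starting point: for $f=x_1^2-x_2^2$, the iterates never leave the first axis. Proposition 4 gives two settings in which the condition is generic.

**Smooth and polyhedral problems:** With smooth data, interior stationary points are regular, with $\mathcal T=\mathbb R^n$. Suppose instead that $f$ and the surrogates are smooth and that $g_i$, $\mathcal X_i$ are polyhedral. If strict complementarity holds at $x^*$, the subproblems identify the active face, so $x^*$ is regular with $\mathcal T$ parallel to that face.

**Two blocks:** Let $f=\frac12(x_1^2+x_2^2)+2x_1x_2$, with $\beta=1$ and uniform $\pi$. The origin is a block-mixing saddle. Put $\xi=(x_1-x_2)/(x_1+x_2)$ and $p_1=\frac12+\theta$. The mean dynamics are $\dot\xi=2\xi-\theta(3+\xi^2)$. Slightly slowing the block with the larger partial derivative thus pulls $\xi$ to zero, as long as $|\xi|\lesssim\varepsilon$. Heuristically, sampling noise crosses this barrier at rate $\exp(-c\varepsilon^2/\gamma)$, which suggests the series (3) below.

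### 2.2. Avoidance and trapping

**Assumption D (On the stepsize and the bias).**

- **(D1)** $\gamma^k\downarrow0$, $\sum_k\gamma^k=\infty$, and $\gamma^0\le1/(4\Lambda(\tau+1))$;
- **(D2)** for some $\mu\ge0$ and all large $k$, $\ \varepsilon_k^2\ge\gamma^k$ and $e^{-\mu\gamma^k}\varepsilon_k\le\varepsilon_{k+1}\le\varepsilon_k$.

A constant bias satisfies D2 with $\mu=0$.

We say that $x^*$ is *avoided* if $\mathbb P(x^k\to x^*)=0$ for every nonstationary $x^0\in\mathcal X$ and every schedule satisfying Assumption C.

We call $x^*$ a *trap* if, for every $\alpha>0$, there are a rule for $p^k$ satisfying C2–C3, an index $\bar k$ and an open set $O$ with two properties:

- On $\{x^{\bar k}\in O\}$ we have $\mathbb P(x^k\to x^*\mid\mathcal F_{\bar k})\ge1-\alpha$, for any delays satisfying C1.
- With zero delays, $\mathbb P(x^{\bar k}\in O)>0$ for all $x^0$ in a nonempty open subset of $\mathcal X$.

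**Theorem 1.** *Suppose that Assumptions A, B and D hold, and let $x^*$ be a block-mixing saddle. Define*

$$S(c)\triangleq\sum_{k\ge0}\gamma^k\exp\!\big(-c\,\varepsilon_k^2/\gamma^k\big).\tag{3}$$

*There are $c_1,c_2>0$, depending only on the problem, the surrogates, $x^*$, $\pi$, $p_{\min}$ and $\mu$, such that:*

*(a) if $S(c_2)=\infty$, then $x^*$ is avoided;*

*(b) if $S(c_1)<\infty$, then $x^*$ is a trap.*

The delay bound enters only through the restriction on $\gamma^0$.

**Corollary 2 (Constant bias).** *In the setting of Theorem 1, let $\varepsilon_k\equiv\varepsilon$ and $\ell\triangleq\limsup_k\gamma^k\log k$. Then $x^*$ is avoided if $\ell>c_2\varepsilon^2$, and is a trap if $\ell<c_1\varepsilon^2$. In particular, for every $\varepsilon\in(0,1]$:*

*(a) if $\ell=\infty$, every block-mixing saddle is avoided;*

*(b) if $\sum_k(\gamma^k)^2<\infty$, every block-mixing saddle is a trap;*

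*(c) if $\ell<\infty$, some quadratic problem has a block-mixing saddle that is a trap.*

**Corollary 3 (Vanishing bias).** *Suppose that A, B and D1 hold, and let $x^*$ be a block-mixing saddle.*

*(a) Suppose that $p^k\equiv\pi$, and that $\gamma^{k+1}\ge\gamma^k(1-\mu\gamma^k)$ for some $\mu$ and all large $k$. Then $\mathbb P(x^k\to x^*)=0$ for every nonstationary $x^0$ and any delays satisfying C1.*

*(b) Let $\gamma^k=\gamma^0(k+1)^{-a}$ with $0<a\le1$. For large $k$, let $\varepsilon_k=\theta\sqrt{k^{-a}\log k}$ if $a<1$, and $\varepsilon_k=\theta\sqrt{k^{-1}\log\log k}$ if $a=1$. Then $x^*$ is avoided for small $\theta>0$ and is a trap for large $\theta$.*

**Proposition 4.** *Consider a regular point, with proximal-linear surrogates and polyhedral $g_i$. Fix $\pi$, $\beta$ and $\mathcal T$, and suppose that $\mathcal T=\mathbb R^n$ or that all blocks are scalar. For Lebesgue-almost every value of $\nabla^2f(x^*)$, the matrix $A$ is invertible and satisfies the eigenvector condition.*

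The last result covers generic perturbations of the nonconvex test problem of [1].

**Corollary 5.** *Let the blocks be scalar with $N\ge2$, let $\mathcal X$ be a compact box with nonempty interior, and let the $g_i$ be convex with finitely many linear pieces. Fix $f_0\in C^3$, $\pi$ and $\beta$, and use proximal-linear surrogates. For almost every symmetric $B$ and vector $b$, the following holds for $f=f_0+\frac12x^TBx+b^Tx$. Under Assumptions C and D, if $S(c)=\infty$ for all $c$, then from every nonstationary $x^0$ the iterates converge almost surely to a strict local minimizer.*

## 3. PROOFS

### 3.1. Two pathwise estimates

Write $\Delta^k=x^{k+1}-x^k$ and $r_k=\|R(x^k)\|$. Note that $\|\tilde x^k-x^k\|\le\sum_{l=k-\tau}^{k-1}\|\Delta^l\|$.

**Lemma 6.** *For all $k$,*

$$\|\Delta^k\|\le2\gamma^kr_k,\qquad r_{k+1}\ge(1-2\Lambda\gamma^k)r_k,\qquad \sum_{l=k-\tau}^{k-1}\|\Delta^l\|\le4\tau\gamma^{k-\tau}r_k.$$

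*In particular, if $x^0$ is not stationary, then no iterate is. Moreover,*

$$\|\Delta^k-\gamma^kE_{i^k}R(x^k)\|\le4\Lambda\tau\,\gamma^k\gamma^{k-\tau}r_k.\tag{4}$$

*Proof.* The first inequality implies the second, since $R$ is $\Lambda$-Lipschitz. Suppose that both hold before iteration $k$. By D1, $r_l\le2r_k$ for $k-\tau\le l\le k$. This gives the third inequality, and then (4). By D1 again, the right side of (4) is at most $\gamma^kr_k$, which gives the first inequality at $k$. ∎

The next lemma is the standard descent estimate (cf. [2, 4]), with an extra read error.

**Lemma 7.** *Let $z^l\in\mathcal X$ and $b_l=\|z^{l+1}-z^l\|$. Suppose that, for $k\le l<k'$,*

$$z^{l+1}=z^l+\gamma^lE_{i^l}(\hat x(\tilde x^l)-z^l),\qquad \|\tilde x^l-z^l\|\le e_l+\sum_{r=l-\tau}^{l-1}b_r.$$

*If $k$ is so large that $\gamma^k(L/2+M\tau)\le m/4$, then*

$$F(z^{k'})+\frac m2\sum_{l=k}^{k'-1}\frac{b_l^2}{\gamma^l}\le F(z^k)+\frac{M\tau}2\sum_{l=k-\tau}^{k-1}b_l^2+\frac{M^2}m\sum_{l=k}^{k'-1}\gamma^le_l^2.$$

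*Proof.* Let $i=i^l$ and $v=\hat x_i(\tilde x^l)-z_i^l$. The optimality of $\hat x_i(\tilde x^l)$ and Assumption B give

$$\nabla_if(z^l)^Tv+g_i(z_i^l+v)-g_i(z_i^l)\le-m\|v\|^2+M\|\tilde x^l-z^l\|\,\|v\|.$$

By A2 and the convexity of $g_i$,

$$F(z^{l+1})\le F(z^l)-\Big(\frac m{\gamma^l}-\frac L2\Big)b_l^2+M\|\tilde x^l-z^l\|\,b_l.$$

Now use $b_rb_l\le(b_r^2+b_l^2)/2$ and $Me_lb_l\le mb_l^2/(4\gamma^l)+M^2\gamma^le_l^2/m$, and sum over $l$. ∎

### 3.2. Local dynamics and steering

**Coordinates.** Translate so that $x^*=0$. Let $\mathcal S$ and $\mathcal U\subseteq\mathcal T$ be the sums of the generalized eigenspaces of $A$ for positive and negative eigenvalues, respectively. Let $P$ project onto $\mathcal U$ along $\mathcal S$. Choose an inner product, with norm $|\cdot|$, and $\nu>0$ such that $\mathcal S\perp\mathcal U$ and

$$\langle As,s\rangle\ge\nu|s|^2\quad(s\in\mathcal S),\qquad \langle Aw,w\rangle\le-\nu|w|^2\quad(w\in\mathcal U).$$

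The $C^2$ field $\Pi R$ has a hyperbolic zero at the origin. By the stable manifold theorem [20, Ch. 9], it is tangent near the origin to the graph of a $C^2$ map $h:\mathcal S\to\mathcal U$ with $h(0)=0$ and $h'(0)=0$. We use the coordinates

$$y=\Phi(x)\triangleq x-h((I-P)x),\qquad s=(I-P)y,\qquad w=Py.$$

**Conventions.** A small parameter $\eta>0$ will be fixed last in each proof. A statement holds *locally* if it holds when the iterate lies in a small neighborhood $U$ of the origin and the iteration index is large. Both requirements may depend on $\eta$, $\tau$ and the sequences $\gamma^k,\varepsilon_k$. The constants $C,c>0$ depend only on the data listed in Theorem 1, and never on a parameter that has yet to be fixed.

**Lemma 8.** *Let block $i^k$ be drawn from any probability vector $q$, and put $D=\sum_i(q_i/\pi_i-1)E_i$. Locally, $|y^{k+1}-y^k|\le C\gamma^k|y^k|$ and*

$$\mathbb E[y^{k+1}-y^k\mid\mathcal F_k]=\gamma^k\big(-(I+D)Ay^k+\zeta^k\big),\tag{5}$$

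*where*

$$|\zeta^k|\le\eta|y^k|,\qquad |P\zeta^k|\le\eta|w^k|+\eta\big(\|q-\pi\|_\infty+\varepsilon_k\big)|y^k|.$$

*Proof.* The first claim follows from Lemma 6. By D1–D2, $\gamma^{k-\tau}\le\sqrt{\gamma^{k-\tau}}\,\varepsilon_{k-\tau}=o(\varepsilon_k)$. So (4) and Taylor's formula show that the conditional mean, divided by $\gamma^k$, equals

$$\Phi'(x^k)(I+D)\Pi R(x^k)+o(\varepsilon_k)|y^k|.$$

The part containing $D$ is $-DAy^k+O(\|D\|\,|y^k|^2)$. The function $V(y)=\Phi'(x)\Pi R(x)+Ay$ is $C^1$, with $V(0)=0$ and $V'(0)=0$. Tangency to the graph of $h$ means that $PV=0$ on $\mathcal S$. Hence $V(y)=o(|y|)$ and $PV(y)=o(|w|)$ as $y\to0$. ∎

**Windows.** Let $k_0=0$, and let $k_{j+1}$ be the first index with $\sum_{k_j\le l<k_{j+1}}\gamma^l\ge1$. This sum is at most 2. Locally, $|y^l|$ therefore changes by at most a constant factor within a window.

Put $\rho_j=\varepsilon_{k_j}^2/\gamma^{k_j}$. For large $j$ we have $\rho_j\ge1$ and

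$$e^{-4\mu}\rho_j\le\varepsilon_l^2/\gamma^l\le e^{4\mu}\rho_{j+1}\qquad(k_j\le l<k_{j+1}).$$

Thus, up to finitely many terms,

$$\sum_j\exp(-c\,e^{4\mu}\rho_{j+1})\le S(c)\le2\sum_j\exp(-c\,e^{-4\mu}\rho_j).\tag{6}$$

**Lemma 9 (Steering).** *There is $\delta_1>0$ such that the following holds locally. Let $k=k_j$, $k'=k_{j+1}$, $t=\sum_{k\le l<k'}\gamma^l$ and $0<\delta\le\delta_1$. Suppose that $s^k\ne0$, $|w^k|\le\delta|s^k|$, and $z\in\mathcal U$ satisfies $|z|\le\delta|s^k|$.*

*There are probability vectors $q^l$, $k\le l<k'$, determined by $s^k$ and $z$, with $\|q^l-\pi\|_\infty\le C\delta$. If the blocks are drawn from them, then for any delays satisfying C1,*

$$|s^{k'}-e^{-tA}s^k|\le C(\delta+\eta+Z)|s^k|,\tag{7}$$

$$|e^{tA}w^{k'}-(w^k-z)|\le C(\delta^2+\eta\delta+\eta\varepsilon_k+Z)|s^k|.\tag{8}$$

*Here $Z\ge0$ is a random variable with*

$$\mathbb P(Z>r\mid\mathcal F_k)\le C\exp(-cr^2/\gamma^k)\qquad(r>0).\tag{9}$$

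*Proof. Controllability.* For $s\in\mathcal S$ and $\sigma\ge0$, define $\Gamma_s(\sigma):\mathbb R^N\to\mathcal U$ and its Gramian by

$$\Gamma_s(\sigma)\theta=e^{\sigma A}P\sum_i\theta_iE_iAe^{-\sigma A}s,\qquad G_s=\int_0^1\Gamma_s(\sigma)\Gamma_s(\sigma)^*\,d\sigma.$$

We claim that $G_s$ is invertible for $s\neq0$. Otherwise, some nonzero vector $a$ with $a^T=a^TP$ satisfies

$$(e^{\sigma A^T}a)^TE_i\,(Ae^{-\sigma A}s)=0\qquad\text{for all }i\text{ and all }\sigma\in[0,1].$$

By analyticity this holds for all $\sigma$. Normalize the two vectors in parentheses and let $\sigma\to\infty$. Since the spectrum is real, the Jordan form shows that both converge. The first limit is a left eigenvector $v$ with a negative eigenvalue, and the second is a right eigenvector $u$ with a positive eigenvalue. Then $v_i^Tu_i=0$ for every $i$, contrary to block mixing.

By compactness and homogeneity, $\|G_s^{-1}\|\le C/|s|^2$.

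*Choice of the probabilities.* Take $s=s^k$. Set $\theta(\sigma)=\Gamma_s(\sigma)^*G_s^{-1}z$ on $[0,1]$, and $\theta=0$ afterwards. Then $\int\Gamma_s\theta\,d\sigma=z$. On $[0,1]$, both $\theta$ and its derivative are bounded by $C\delta$. With $t_l=\sum_{k\le r<l}\gamma^r$, put

$$q_i^l=\pi_i\big(1+\theta_i(t_l)-\pi^T\theta(t_l)\big).$$

These are probability vectors if $\delta_1$ is small. Let $D^l$ be the corresponding matrices in Lemma 8. Since $P$ vanishes on $\mathcal S$,

$$e^{t_lA}PD^lAe^{-t_lA}s=\Gamma_s(t_l)\theta(t_l).\tag{10}$$

*Tracking.* Let $Y_l$ be the sum of the centered increments of $y$ from $k$ to $l$, and let $Z=\max_{k\le l\le k'}|Y_l|/|s|$. These increments are bounded by $C\gamma^l|s|$, and $\sum_l(\gamma^l)^2\le2\gamma^k$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives (9).

We may assume $\gamma^k\le\eta$. Applying the discrete Gronwall inequality to (5), and then to its $\mathcal U$-component, gives

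$$|y^l-e^{-t_lA}s|\le C(\delta+\eta+Z)|s|,\qquad |w^l|\le C(\delta+\eta\varepsilon_k+Z)|s|\tag{11}$$

for $k\le l\le k'$. The first bound implies (7). Combining (5), (10) and (11),

$$e^{t_{l+1}A}w^{l+1}-e^{t_lA}w^l=-\gamma^l\Gamma_s(t_l)\theta(t_l)+e^{t_{l+1}A}P(Y_{l+1}-Y_l)+\gamma^l\chi^l,$$

where $|\chi^l|\le C(\delta^2+\eta\delta+\eta\varepsilon_k+Z)|s|$. Sum over the window. The first terms form a Riemann sum for $-z$, with error at most $C\gamma^k\delta|s|$. By summation by parts, the second terms contribute at most $CZ|s|$. This proves (8). ∎

### 3.3. Proof of Theorem 1(b)

Let $\kappa>0$ be small, and put $\eta=\kappa^2$. Suppose that at the start $k=k_j$ of a window,

$$0<|s^k|<r_*,\qquad |w^k|<\kappa\varepsilon_k|s^k|,\tag{12}$$

where $r_*$ is small enough for the local estimates to hold throughout the window. In this case the scheduler applies Lemma 9 with $\delta=\kappa\varepsilon_k$ and $z=w^k$. Otherwise it uses $\pi$. By D2, this rule satisfies C2–C3 when $\kappa$ is small.

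On the event $Z\le\kappa^2\varepsilon_k$, estimates (7) and (8) give, for small $\kappa$,

$$c|s^k|\le|s^{k'}|\le e^{-\nu/2}|s^k|,\qquad |w^{k'}|\le C\kappa^2\varepsilon_k|s^k|.$$

Since $\varepsilon_{k'}\ge e^{-2\mu}\varepsilon_k$, we can fix $\kappa$ so small that (12) then holds at $k'$. By (9), the event fails with conditional probability at most $C\exp(-c\kappa^4\rho_j)$.

Take $c_1=c\kappa^4e^{-4\mu}$. If $S(c_1)<\infty$, these failure probabilities are summable by (6). Choose a large $\bar k=k_j$ after which their sum is at most $\alpha$, and use $\pi$ before $\bar k$. Let $O$ be the open set defined by (12) at $\bar k$. If $x^{\bar k}\in O$ and no window fails, then $|y^{k_j}|$ tends to zero geometrically, so $x^k\to0$.

It remains to reach $O$. With zero delays, there is positive probability that the first $\bar k$ updates all select block 1. In that case $x^{\bar k}=\Psi(x^0)$, where $\Psi$ is a composition of the maps $x\mapsto x+\gamma^kE_1R(x)$. Since $\gamma^k\Lambda<1$, it is a local diffeomorphism fixing the origin.

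Let $\mathcal K$ be the interior of the tangent cone of $\mathcal X$ at the origin. It is a product of cones, and $\mathcal K+\mathcal T=\mathcal K$. The derivative $\Psi'(0)$ preserves $\mathcal T$ and, modulo $\mathcal T$, multiplies each block by a positive number. Hence $\Psi'(0)\mathcal K=\mathcal K$.

Since $\mathcal U\subseteq\mathcal T$, there is a nonzero $s\in\mathcal S\cap\mathcal K$. For small $\sigma>0$, the point $\sigma s+h(\sigma s)$ lies in $O$. The preimage of this curve under $\Psi$ has its initial tangent in $\mathcal K$, so it lies in $\operatorname{int}\mathcal X$ for small $\sigma>0$. Thus $\Psi^{-1}(O)\cap\operatorname{int}\mathcal X$ is a nonempty open set. ∎

### 3.4. Proof of Theorem 1(a)

Let $\Omega_{n_0}$ be the event that $x^k\to0$ and $x^k\in U$ for all $k\ge n_0$. It suffices to prove $\mathbb P(\Omega_{n_0})=0$ for every large $n_0$. By Lemma 6, $y^k\ne0$, so

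$$\varphi_k\triangleq|s^k|/|w^k|\in[0,\infty]$$

is well defined in $U$. We first show that convergence is unlikely once $\varphi_k$ is small. We then show that small values recur.

**Lemma 10.** *There is $\varphi_*\in(0,1)$ such that, locally, $l\ge n_0$ and $\varphi_l\le\varphi_*$ imply $\mathbb P(\Omega_{n_0}\mid\mathcal F_l)\le1/4$.*

*Proof.* Write $x^k=z^k+a^k$, where $z^k$ is the Euclidean projection onto $\mathcal T$. By Lemma 6, when $x^k$ is near the origin, so are the recent iterates and reads. There $\hat x$ takes values in $\mathcal T$, so an update multiplies the selected block of $a^k$ by $1-\gamma^k$.

This has two consequences while the iterates stay in $U$. First, $z^k$ satisfies the hypotheses of Lemma 7 with $e_k=2\|a^k\|$, because $(1-\gamma^0)^\tau\ge1/2$. Second, $\mathbb E[\|a^{k+1}\|^2\mid\mathcal F_k]\le(1-p_{\min}\gamma^k)\|a^k\|^2$. Summing until the exit from $U$ gives

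$$\mathbb E\Big[\sum_{l\le k<\mathrm{exit}}\gamma^k\|a^k\|^2\ \Big|\ \mathcal F_l\Big]\le\|a^l\|^2/p_{\min}.\tag{13}$$

Since $\mathcal U\subseteq\mathcal T$, both $\|a^l\|$ and $\|z^l-w^l\|$ are at most $C|s^l|\le C\varphi_*|w^l|$. As $H$ is negative definite on $\mathcal U$, for small $\varphi_*$ we get

$$F(z^l)\le F(0)-c|w^l|^2.$$

By Lemma 6, the term in Lemma 7 containing the steps before $l$ is $o(|w^l|^2)$. On $\Omega_{n_0}$ we have $F(z^k)\to F(0)$, so Lemma 7 forces $\sum_{k\ge l}\gamma^k\|a^k\|^2\ge c|w^l|^2$. By (13) and Markov's inequality, $\mathbb P(\Omega_{n_0}\mid\mathcal F_l)\le C\varphi_*^2$. Fix $\varphi_*$ so that this is at most $1/4$. ∎

**Lemma 11.** *There is $K\ge1$ such that, for small $\eta$, the following holds locally. Let $\delta$ satisfy $\gamma^l\le\delta^2$ and $\eta\varepsilon_l\le\delta$. Suppose that $\varphi_l\le1/(4K\delta)$, and that from iteration $l$ on, the selection probabilities are within $\delta$ of $\pi$. Let $\sigma\ge l$ be the first index with $x^\sigma\notin U$ or $\varphi_\sigma\notin(\varphi_*,1/(K\delta)]$. Then, conditionally on $\mathcal F_l$,*

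$$\mathbb E\sum_{l\le k<\sigma}\gamma^k\le\frac1{4K\delta\nu\varphi_*},\qquad \mathbb P\Big(\varphi_\sigma>\frac1{K\delta}\Big)\le\frac14.$$

*Proof.* For $l\le k<\sigma$ we have $|y^k|\le C|s^k|$, $|y^k|\le C|w^k|/(K\delta)$ and $\delta\le C/K$. By Lemma 8, the relative increments of $s^k$ and $w^k$ are therefore at most $C\sqrt{\gamma^k}/K$. Also, (5) gives

$$\frac{\mathbb E[\langle s^{k+1}-s^k,s^k\rangle\mid\mathcal F_k]}{|s^k|^2}\le\gamma^k\Big(-\nu+C\eta+\frac CK\Big),$$

$$\frac{\mathbb E[\langle w^{k+1}-w^k,w^k\rangle\mid\mathcal F_k]}{|w^k|^2}\ge\gamma^k\Big(\nu-C\eta-\frac CK\Big).$$

Expand $|s|/|w|$ to first order. The relative remainder is $O(\gamma^k/K^2)$. For large $K$ and small $\eta$, we obtain

$$\mathbb E[\varphi_{k+1}\mid\mathcal F_k]\le(1-\nu\gamma^k)\varphi_k.$$

Summing gives the first bound, and hence $\sigma<\infty$ almost surely. The second bound is the maximal inequality for the nonnegative supermartingale $\varphi_{k\wedge\sigma}$. ∎

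Call $l\ge n_0$ *critical* if $x^l\in U$ and $\varphi_l\le\max\{\varphi_*,1/(4K\varepsilon_l)\}$. Lemma 10, together with Lemma 11 for $\delta=\varepsilon_l$, shows that

$$\mathbb P(\Omega_{n_0}\mid\mathcal F_l)\le1/2\qquad\text{whenever }l\text{ is critical}.\tag{14}$$

**A comparison law.** We now fix, in this order, a large $K'\ge8K$, a small $\delta_0\in(0,1)$, a large integer $J$, and a small $\eta\le\delta_0$.

Let $k=k_j\ge n_0$ be large. Suppose that $x^k$ lies in a neighborhood $U'$ so small that the next $J$ windows stay in $U$. Put $\delta=\min\{\delta_0,\varepsilon_k\}$. Then $\gamma^k\le\delta^2$ and $\varepsilon_k\le\delta/\delta_0$.

Conditionally on $\mathcal F_k$, define a law $\mathbb Q$ on these windows. The conditional law of each delay, given its block and the past, is the same as under $\mathbb P$. The blocks are drawn from $\pi$, with one exception. If $\varphi_k>1/(4K\delta)$, the first window uses Lemma 9, with $K'\delta$ in place of $\delta$ and any $z\in\mathcal U$ of norm $K'\delta|s^k|$.

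In the exceptional case, $|w^k-z|\ge K'\delta|s^k|/2$. By (9), $Z\le C\delta$ with $\mathbb Q$-probability at least $3/4$. On this event the right side of (8) is at most

$$C\big(K'^2\delta_0+\eta K'+\eta/\delta_0+1\big)\delta|s^k|.$$

Our order of choices makes this at most $K'\delta|s^k|/4$. It follows that $\varphi_{k_{j+1}}\le C/(K'\delta)\le1/(4K\delta)$.

So in either case, with $\mathbb Q$-probability at least $3/4$, we have $\varphi_l\le1/(4K\delta)$ at an index $l\in\{k_j,k_{j+1}\}$ from which the blocks are drawn from $\pi$. There are two possibilities.

- If $\delta=\varepsilon_k$, then $l$ is critical, since $\varepsilon_l\le\varepsilon_k$.
- If $\delta=\delta_0$, apply Lemma 11 under $\mathbb Q$, extended by drawing from $\pi$. Take $J-1\ge1/(K\delta_0\nu\varphi_*)$. By Markov's inequality, $\sigma>k_{j+J}$ has probability at most $1/4$. An exit above $1/(K\delta_0)$ also has probability at most $1/4$. So with probability at least $1/2$, we have $\sigma\le k_{j+J}$ and $\varphi_\sigma\le\varphi_*$.

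Let $\mathcal B_j$ be the event that $[k_j,k_{j+J}]$ contains a critical index. We have shown that $\mathbb Q(\mathcal B_j)\ge1/3$.

**Change of measure.** Along every history, the selection probabilities $q^l$ under $\mathbb Q$ and $p^l$ under $\mathbb P$ differ by at most $C\varepsilon_k$. By C2, their relative entropy is at most $\sum_i(q_i^l-p_i^l)^2/p_i^l\le C\varepsilon_k^2$. The $J$ windows contain at most $2J/\gamma^{k_{j+J}}$ iterations. The chain rule and D2 therefore give

$$\mathrm{KL}\big(\mathbb Q\,\|\,\mathbb P(\cdot\mid\mathcal F_{k_j})\big)\le C\rho_{j+J}$$

on these windows. For any two laws and any event $\mathcal B$, the data-processing inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal B)\log(1/\mathbb P(\mathcal B))-\log2$. Since $\rho_{j+J}\ge1$, there is a constant $C_2$ such that

$$\mathbb P(\mathcal B_j\mid\mathcal F_{k_j})\ge\exp(-C_2\rho_{j+J})\qquad\text{on }\{x^{k_j}\in U'\}.\tag{15}$$

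**Conclusion.** Take $c_2=C_2e^{4\mu}$, and suppose that $S(c_2)=\infty$. By (6), the right sides of (15) have infinite sum along some residue class of $j$ modulo $J$. Along this class, each $\mathcal B_j$ is decided by the time the next trial starts.

Lévy's conditional Borel–Cantelli lemma [21] states that adapted events almost surely occur infinitely often where their successive conditional probabilities have infinite sum. On $\Omega_{n_0}$ the iterates eventually lie in $U'$, so almost surely on $\Omega_{n_0}$ there are infinitely many critical indices.

On the other hand, Lévy's zero–one law [21] gives $\mathbb P(\Omega_{n_0}\mid\mathcal F_l)\to1$ almost surely on $\Omega_{n_0}$. By (14), $\mathbb P(\Omega_{n_0})=0$. ∎

### 3.5. The remaining proofs

*Proof of Corollary 2.* If $\ell<\ell'<c\varepsilon^2$, the terms of $S(c)$ are eventually at most $k^{-c\varepsilon^2/\ell'}$, so the series converges.

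If $c\varepsilon^2<\ell'<\ell$, then $\gamma^k\ge\ell'/\log k$ for infinitely many $k$. The terms are nonincreasing, so the partial sum at such a $k$ is at least $\ell'k^{1-c\varepsilon^2/\ell'}/\log k$. Hence the series diverges. This proves the first assertion and (a).

A monotone square-summable sequence is $O(k^{-1/2})$, so it has $\ell=0$. This proves (b).

For (c), take $\mathcal X=\mathbb R^n$, $g_i=0$, proximal-linear surrogates, and a quadratic $f$ with a block-mixing saddle. Such an $f$ exists by Proposition 4. The iterates for $\theta f$ with stepsizes $\gamma^k$ equal those for $f$ with stepsizes $\theta\gamma^k$. For small $\theta>0$, the latter satisfy D1 and $\theta\ell<c_1\varepsilon^2$. ∎

*Proof of Corollary 3.* For (a), take $\varepsilon_k=\sqrt{\gamma^k}$. Then D2 holds and $S(c)=e^{-c}\sum_k\gamma^k=\infty$.

For (b), D2 holds with $\mu=1/\gamma^0$ for every $\theta$. Put $\lambda=c\theta^2/\gamma^0$. The terms of $S(c)$ are $k^{-a-\lambda+o(1)}$ if $a<1$, and $k^{-1}(\log k)^{-\lambda+o(1)}$ if $a=1$. In both cases the series diverges for small $\theta$ and converges for large $\theta$. ∎

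*Proof of Proposition 4.* On $\mathcal T$, the matrix $A$ is conjugate through $\Pi^{1/2}$ to $\Pi^{1/2}H\Pi^{1/2}/\beta$. This conjugation preserves the products $v_i^Tu_i$.

Almost every symmetric matrix has simple nonzero eigenvalues. By orthogonal invariance, its eigenbasis also avoids any prescribed Haar-null set. For $\mathcal T=\mathbb R^n$, this gives $v_1^Tu_1\ne0$ for all the pairs in question.

For scalar blocks, let $I$ be the set of coordinates spanning $\mathcal T$. The same argument shows that a left eigenvector $v$ with eigenvalue $\lambda<0$ has no zero entry in $I$. For $j\notin I$, the eigenvalue equation reads

$$v_j=\frac{\sum_{i\in I}v_i\pi_i\,\partial^2_{ij}f(x^*)}{\beta(\lambda-\pi_j)}.$$

This is nonzero for almost all values of the mixed derivatives. So $v$ has no zero entry, and the condition follows. ∎

*Proof of Corollary 5.* Split $\mathcal X$ into finitely many cells. In each cell, every coordinate is either fixed at a kink or endpoint, or ranges over an open interval of linearity. The subdifferential of $\sum_ig_i$ plus the indicator of $\mathcal X$ is constant on a cell. It is a product of intervals $\Xi$, whose dimension is complementary to that of the cell.

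A point $x$ of the cell is stationary exactly when $b=-\nabla f_0(x)-Bx-\xi$ for some $\xi\in\Xi$. The map $(x,\xi,B)\mapsto(b,B)$ is $C^1$ between spaces of equal dimension, so it sends null sets to null sets. The triples with $\xi$ on the relative boundary of $\Xi$, or with $\nabla^2f_0(x)+B$ exceptional in Proposition 4, form a null set. Thus, for almost every $(B,b)$, every stationary point is regular and strictly complementary, and its matrix $A$ is invertible and satisfies the eigenvector condition. In particular, the stationary points are isolated, and hence finitely many.

Lemma 7 with $z^k=x^k$ and $e_k=0$ bounds $\sum_k\|\Delta^k\|^2/\gamma^k$ by a constant. By C2 and (4), $\mathbb E[\|\Delta^k\|^2\mid\mathcal F_k]\ge c(\gamma^kr_k)^2$ for large $k$. So $\sum_k\gamma^kr_k^2<\infty$ almost surely. The second inequality of Lemma 6 gives $r_k^2\le C\sum_{l\ge k}\gamma^lr_l^2\to0$. Since also $\Delta^k\to0$, the iterates converge to one of the stationary points.

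Theorem 1(a) excludes the points where $A$ has eigenvalues of both signs. If all eigenvalues are negative, then $\varphi_k\equiv0$, and Lemma 10 with the zero–one law excludes the point. At each remaining point $H\succ0$, which together with strict complementarity makes it a strict local minimizer. ∎

## 4. CONCLUSIONS

The model of [1] allows both the delays and the selection probabilities to depend on the past. Under Assumptions A–D, these two freedoms act differently near a block-mixing saddle. Bounded delays do not affect the criterion (3), while the dependence of the probabilities can create a trap. For constant bias, $\limsup_k\gamma^k\log k=\infty$ excludes all such traps, and no finite value does. The rule $\gamma^k=\gamma^0/\sqrt{\log(k+e)}$ is one choice that meets this condition.

We have not identified an exact critical constant between $c_1$ and $c_2$ for an individual saddle. Degenerate saddles, saddles without block mixing, and unbounded delays are not covered.
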